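# Fragility of Bayesian Reasoning under Polynomial Weight Bounds: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gilboa, Samuelson and Schmeidler study an agent who observes a process with finitely many characteristics and outcomes, and who gives positive credence to both Bayesian and case-based conjectures. They show that, under three polynomial bounds on ratios of weights, the weight of her Bayesian reasoning becomes negligible relative to that of her case-based reasoning. We give a one-paragraph proof, which moves a single analogy forward in time. It yields the full conclusion, uniformly over states, without their bound comparing older with more recent cases. When their bound on the prior is replaced by a non-degenerate conditionally *iid* prior, the same argument strengthens their almost sure conclusion to one that holds at every state.

## 1 Introduction

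An agent who holds a prior may also hold some analogies in reserve. Gilboa, Samuelson and Schmeidler [3], henceforth GSS, model both as weights on conjectures, and ask which will matter in the long run. Their main result (Proposition 2 in [3]) says that, if both have positive weight and the weights satisfy certain polynomial bounds, the analogies prevail whatever the data may be.[^1]

For example, consider an analyst who forecasts monthly sales. In one particular March, she gives some credence to the idea that sales will repeat those of the previous March. Suppose also that an analogy spanning twelve months loses at most a polynomial factor of its weight when it is moved to a later date, whatever the circumstances at the two ends. Then in every later month she has a twelve-month analogy whose weight is at least the reciprocal of a polynomial. Her prior, meanwhile, is divided among exponentially many histories. If it is divided roughly evenly, the share of the realized history is exponentially small. The twelve-month analogy alone eventually outweighs it.

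This example contains the whole proof. The contrast between exponential and polynomial rates is due to GSS, as is the estimate of the Bayesian weight. What we simplify is the longer part of their proof, the lower bound on the case-based weight. They bound the weight of the analogy to the preceding period, which requires comparing it with all earlier analogies. We use instead whichever time span is already known to carry weight. One comparison then suffices, and one of their conditions is never needed.

Sections 2–3 give the definitions. Section 4 states the result, compares the two proofs, and treats the *iid* case. Section 5 concludes. The proofs, which invoke no result of [3] or of any other paper, are in the Appendix.

[^1]: See also the book [4]. Gayer and Gilboa [2] study the related competition between analogies and theories. Our numbering and comparisons refer to the May 22, 2012 manuscript of [3], which contains the simplest proof known to us. We have not examined the proofs in the journal version, the book, or earlier drafts.

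## 2 The Framework

The model in this section and the next is that of GSS.

### 2.1 The Environment

Fix a finite, non-empty set $X$ of *characteristics* and a finite set $Y$ of *outcomes*, with $|Y|\ge 2$. A *state* $\omega\in\Omega=(X\times Y)^\infty$ lists a pair $(\omega_X(t),\omega_Y(t))$ for each period $t=0,1,\dots$. Before predicting the outcome of period $t$, the agent sees a *history*

$$h_t=(x_0,y_0,\dots,x_{t-1},y_{t-1},x_t).$$

The set $H_t$ of these histories has $|X|d^t$ elements, where $d=|X||Y|\ge 2$. Write $[h_t]$ for the set of states that begin with $h_t$, and, for $Y'\subset Y$, put

$$[h_t,Y']=\{\omega\in[h_t]\mid \omega_Y(t)\in Y'\}.$$

### 2.2 Predictions

A *conjecture* is a member of the $\sigma$-algebra $\mathcal A$ generated by the events $[h_t]$. The conjectures that survive $h_t$ and call for an outcome in $Y'$ form the set

$$\mathcal A(h_t,Y')=\{A\in\mathcal A\mid \varnothing\ne A\cap[h_t]\subset[h_t,Y']\}.$$

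Let $\mathcal E$ be the $\sigma$-algebra on $\mathcal A$ generated by these sets, together with the sets $\{A\}$ and $\{\{\omega\}\mid\omega\in A\}$ for $A\in\mathcal A$. A *credence function* $\varphi$ is a finite, $\sigma$-additive measure on $\mathcal E$. At $h_t$, the agent ranks sets of outcomes $Y'$ by $\varphi(\mathcal A(h_t,Y'))$.[^2]

[^2]: As GSS explain, this is a form of the belief functions of Dempster [1] and Shafer [6]. We need nothing from that theory.

## 3 Special Cases

### 3.1 Bayesian Reasoning

A *Bayesian conjecture* names a single state. The set of all of them, and the set of those that survive $h_t$, are

$$\mathcal B=\{\{\omega\}\mid\omega\in\Omega\},\qquad \mathcal B(h_t)=\{\{\omega\}\mid\omega\in[h_t]\}.$$

For each $t$, the sets $\mathcal B(h_t)$, $h_t\in H_t$, partition $\mathcal B$.

### 3.2 Case-Based Reasoning

A *case-based conjecture* draws an analogy between two periods.[^3] For $0\le i<t$ and $x,z\in X$, it takes the form

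$$A_{i,t,x,z}=\{\omega\in\Omega\mid \omega_X(i)=x,\ \omega_X(t)=z,\ \omega_Y(i)=\omega_Y(t)\}.$$

We call $t-i$ its *lag*. The set $\mathcal{CB}$ of all such conjectures is countable, so each of its subsets is in $\mathcal E$. Those that make a prediction at $h_t$ form the set

$$\mathcal{CB}(h_t)=\mathcal{CB}\cap\bigcup_{y\in Y}\mathcal A(h_t,\{y\}).$$

[^3]: Case-based prediction is axiomatized by Gilboa and Schmeidler [5]. The displayed definition of $\mathcal{CB}$ in [3] mentions a horizon $T$, but the proposition and its proof there concern all dates, as we do here.

## 4 Dynamics of Reasoning Methods

### 4.1 Assumptions

The following are Assumptions 1–3 of GSS. We clear the denominators in their inequalities, so that zero weights need no special convention.

First, each mode of reasoning is present.

**Assumption 1** $\varphi(\mathcal B)>0$ *and* $\varphi(\mathcal{CB})>0$.

Second, the prior does not favor any history too strongly.

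**Assumption 2** *For some polynomial $P$, all $t$, and all $h_t,h_t'\in H_t$,*

$$\varphi(\mathcal B(h_t))\le P(t)\,\varphi(\mathcal B(h'_t)). \tag{1}$$

The last assumption has two parts. One compares analogies of equal lag, and the other compares analogies of different lags.

**Assumption 3** *For some polynomial $Q$ and all $x,z,x',z'\in X$:*

*(a) whenever $t'<t$ and $t'-i'=t-i$,*

$$\varphi(\{A_{i',t',x',z'}\})\le Q(t)\,\varphi(\{A_{i,t,x,z}\}); \tag{2}$$

*(b) whenever $i<i'<t$,*

$$\varphi(\{A_{i,t,x,z}\})\le Q(t)\,\varphi(\{A_{i',t,x,z}\}). \tag{3}$$

Parts (a) and (b) are conditions (13) and (14) of [3]. We shall use only part (a).

### 4.2 Result

**Proposition 1** *Under Assumptions 1, 2 and 3(a), there are $c>0$ and a date $s$ such that, for all $t>s$ and all $h_t\in H_t$, we have $\varphi(\mathcal{CB}(h_t))>0$ and*

$$\frac{\varphi(\mathcal B(h_t))}{\varphi(\mathcal{CB}(h_t))}\le\frac{\varphi(\mathcal B)\,P(t)\,Q(t)}{c\,|H_t|}. \tag{4}$$

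*Consequently, along the histories of every $\omega\in\Omega$, and uniformly in $\omega$,*

$$\lim_{t\to\infty}\frac{\varphi(\mathcal B(h_t))}{\varphi(\mathcal{CB}(h_t))}=0.$$

The main result of GSS is this limit, at each $\omega$, under Assumptions 1, 2, 3(a) and 3(b).

### 4.3 Why Is One Analogy Enough?

The proof in [3] fixes the lag at one. Assumption 1 does not say that this lag carries any weight, so weight must be brought to it from the other lags. GSS first choose an initial block of periods holding more than half of $\varphi(\mathcal{CB})$. They use (2) to compare the current lag-one conjecture with the earlier ones, and then (3) to compare those with conjectures of all other lags. Finally, they count the conjectures involved and sum the bounds. The resulting lower bound on $\varphi(\mathcal{CB}(h_t))$ has order $1/(t^2Q(t)^2)$.

However, every lag up to $t$ is represented in $\mathcal{CB}(h_t)$, so we are free to choose the lag. Taking that of any one conjecture with positive weight, we obtain the lower bound $c/Q(t)$ from a single use of (2). The initial block, the second comparison and the count all disappear.

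Dispensing with (3) also admits new credence functions.

**Example 1** Let the Bayesian weights come from the uniform prior, so that Assumption 2 holds with $P=1$. Set

$$\varphi(\{A_{i,t,x,z}\})=\frac{a_{t-i}}{t^2},\qquad a_\ell=\begin{cases}\ell^{-2}&\ell\text{ even},\\ 2^{-\ell}&\ell\text{ odd}.\end{cases}$$

These weights are positive and have a finite sum. They satisfy (2) with $Q(t)=t^2$, so Proposition 1 applies. Yet for even $t\ge2$,

$$\frac{\varphi(\{A_{0,t,x,z}\})}{\varphi(\{A_{1,t,x,z}\})}=\frac{2^{t-1}}{t^2},$$

so no polynomial satisfies (3). ∎

### 4.4 The *iid* Case

GSS also consider the following alternative to Assumption 2.

**Assumption 4** *There are a probability measure $\mu$ on $(\Omega,\mathcal A)$ and distributions $(\lambda_x)_{x\in X}$ on $Y$, none of them a point mass, such that*

$$\varphi(\{\{\omega\}\mid\omega\in A\})=\varphi(\mathcal B)\,\mu(A)\quad\text{and}\quad \mu([h_t,\{y\}])=\lambda_{x_t}(y)\,\mu([h_t])$$

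*for all $A\in\mathcal A$, all histories $h_t$, and all $y\in Y$.*

Their Proposition 3 states that, under Assumptions 1, 3 and 4, the ratio vanishes $\mu$-almost surely. They sketch an argument that counts histories with given frequencies. In fact, neither the count nor the exceptional set is needed.[^4]

**Proposition 2** *Under Assumptions 1, 3(a) and 4, the ratio $\varphi(\mathcal B(h_t))/\varphi(\mathcal{CB}(h_t))$ converges to zero at every $\omega\in\Omega$, uniformly in $\omega$.*

[^4]: GSS remark, in connection with their condition (15), that an exponential upper bound on $\varphi(\mathcal B(h_t))$ can replace Assumption 2. We check that Assumption 4 gives such a bound at every history.

## 5 Concluding Remarks

### 5.1 The Rate of Decline

Under the assumptions of Proposition 1, the rate $d^{-t}$ in (4) is exact up to polynomial factors. Indeed, summing (1) over the history on its left side gives $\varphi(\mathcal B)\le |H_t|P(t)\varphi(\mathcal B(h_t))$ for every $h_t$. Hence, for $t>s$,

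$$\frac{\varphi(\mathcal B(h_t))}{\varphi(\mathcal{CB}(h_t))}\ge\frac{\varphi(\mathcal B)}{\varphi(\mathcal{CB})\,P(t)\,|H_t|}.$$

### 5.2 Other Bounds on the Weights

The derivation of (4) does not use the fact that $P$ and $Q$ are polynomials. Proposition 1 therefore remains true when (1) and (2) hold for arbitrary functions satisfying $P(t)Q(t)=o(d^t)$.

## 6 Appendix: Proofs

### 6.1 Proof of Proposition 1

Since $\mathcal{CB}$ is countable and has positive weight, some conjecture $A_{j,s,x,z}$ has weight $c>0$. Let $\ell=s-j$ be its lag. Given $t>s$ and $h_t=(x_0,y_0,\dots,x_t)$, put $A=A_{t-\ell,\,t,\,x_{t-\ell},\,x_t}$. Then $A\cap[h_t]=[h_t,\{y_{t-\ell}\}]\neq\varnothing$, so $A\in\mathcal{CB}(h_t)$. As $A$ also has lag $\ell$, (2) gives

$$0<c\le Q(t)\,\varphi(\{A\})\le Q(t)\,\varphi(\mathcal{CB}(h_t)). \tag{5}$$

The sets $\mathcal B(h_t')$ partition $\mathcal B$, so summing (1) over $h'_t\in H_t$ gives

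$$|H_t|\,\varphi(\mathcal B(h_t))\le P(t)\,\varphi(\mathcal B). \tag{6}$$

Together, (5) and (6) yield (4). The right side of (4) does not depend on the history, and it tends to zero because $|H_t|\ge2^t$. ∎

### 6.2 Proof of Proposition 2

Let $\gamma=\max_{x,y}\lambda_x(y)$. Since $X$ and $Y$ are finite and no $\lambda_x$ is a point mass, $\gamma<1$. If $h_{t+1}$ extends $h_t$ with outcome $y_t$, then

$$\mu([h_{t+1}])\le\mu([h_t,\{y_t\}])\le\gamma\,\mu([h_t]).$$

By induction, $\varphi(\mathcal B(h_t))\le\gamma^t\varphi(\mathcal B)$ for every history. Inequality (5) used only Assumptions 1 and 3(a), so for all $t>s$ and all $h_t$,

$$\frac{\varphi(\mathcal B(h_t))}{\varphi(\mathcal{CB}(h_t))}\le\frac{\varphi(\mathcal B)}{c}\,Q(t)\,\gamma^t,$$

and the right side tends to zero. ∎
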